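# A range invariance theorem and a single-factorization Lanczos procedure for nonlinear ill-posed least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Lanczos methods for nonlinear ill-posed least squares problems with nonzero residual bidiagonalize a new Jacobian at every iteration. Their analysis rests on a cone condition for the gradient. We prove that this condition alone forces the Jacobians at two nearby points to satisfy $J(\tilde x)=UJ(x)R$, with $U$ orthogonal and with explicit bounds on $R$ and $R^{-1}$ that depend on neither the dimension nor the conditioning. Hence the rank is constant, and every singular value, however small, varies by a bounded factor. In a limiting case the implication becomes an equivalence with an exact constant. As a consequence, one bidiagonalization at the initial guess can serve the whole nonlinear iteration. The resulting procedure attains the optimal order of accuracy in $O(\log(1/\delta))$ iterations, where $\delta$ is the noise level.

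## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^m$, $m\ge n$, be of class $C^1$ with Jacobian $J$. We study the ill-posed problem

$$\min_{x\in\Omega} f(x)=\tfrac12\|F(x)-y\|^2. \tag{1}$$

It is assumed to have a solution $x^\dagger$, at which the residual need not vanish. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$, and $f_\delta$ denotes the function (1) with $y^\delta$ in place of $y$.

Bellavia and Riccietti [2] introduced an elliptical trust-region method for this problem. Bellavia, Donatelli and Riccietti [1] adapted it to large $n$ by a partial Lanczos bidiagonalization of the current Jacobian. The regularizing properties of both methods are derived from the inequality

$$\|\nabla f(\tilde x)-\nabla f(x)-J(x)^TJ(x)(\tilde x-x)\|\le(c\|\tilde x-x\|+\sigma)\,\|\nabla f(\tilde x)-\nabla f(x)\|, \tag{2}$$

which we call the *gradient cone condition*. In [1] the factorization is recomputed at each iterate, and the $O(\delta^{-2})$ iteration bound needs separate hypotheses on the rank and the singular values of the successive Jacobians. This raises a question. *How much can the Jacobian really change under (2), and is a second factorization ever needed?* Additive perturbation bounds do not answer it, since they give no relative control of singular values below $\|J(\tilde x)-J(x)\|$.

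For zero residual problems, two separate families of nonlinearity conditions are in use, cf. [3,4]. One is built around the tangential cone condition [5],

$$\|F(\tilde x)-F(x)-J(x)(\tilde x-x)\|\le c\|\tilde x-x\|\,\|F(\tilde x)-F(x)\|. \tag{3}$$

The other is built around range invariance, $J(\tilde x)=J(x)R$ with $R$ near the identity. The work closest to our question is that of Kindermann and Hofmann [6, §8]. They relate such conditions to the stability of the degree of ill-posedness, and show that a cone condition factors $F$ through its linearization at the solution. However, (3) does not make the singular values at different points comparable (Example 6.3).

In this paper we show that (2), although modelled on (3), implies range invariance up to an isometry of the data space:

$$J(\tilde x)=U\,J(x)\,R,\qquad U^TU=I. \tag{4}$$

This holds for every $\sigma<1$, with no rank assumption and no second derivatives of $F$ (Theorem 4.1). For $\sigma=0$ we obtain $\|R-I\|\le e^{c\|\tilde x-x\|}-1$, together with a converse that has the same constant (Theorem 4.2).

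We then use (4) to prove that subspaces computed from $J(x_0)$ regularize the nonlinear problem, with an error bound of the same form as for the truncated singular value decomposition (SVD) of a linear problem. A damped Gauss–Newton iteration on these subspaces attains the optimal order in $O(\log(1/\delta))$ steps.

Projection methods for nonlinear equations are studied in [7]. Lanczos information is reused for preconditioning Newton steps in [8], and Tikhonov regularization of least squares problems under a curvature condition is analysed in [9]. To our knowledge, neither (4) nor these error bounds have previously been derived from (2).

Section 2 fixes the assumption and recalls the bidiagonalization, and Section 3 presents the procedure. Section 4 proves (4). Section 5 deals with regularizing properties and complexity, and Section 6 gives examples that delimit the results.

**Notations.** The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $\mathcal B_r(x)$ for a closed ball, and $\preceq$ for the order of symmetric matrices. We set $B(x)=J(x)^TJ(x)$, and write $\varsigma_1(x)\ge\dots\ge\varsigma_n(x)$ for the singular values of $J(x)$. The initial guess is $x_0$, with $J_0=J(x_0)$ and $B_0=B(x_0)$.

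## 2 Preliminaries

### 2.1 The gradient cone condition

The following is Assumption 6.1 of [1], with the values $c=0$ and $\sigma=0$ also allowed.

**Assumption 2.1.** There are $c\ge0$ and $\sigma\in[0,1)$ such that (2) holds for all $x,\tilde x\in\Omega$.

With any $r>0$ such that $\sigma+cr<1$ we associate

$$\eta=\sigma+cr,\qquad K=\sqrt{\frac{1+\eta}{1-\eta}},\qquad \kappa=\frac{\eta}{\sqrt{1-\eta^2}}. \tag{5}$$

Suppose $\mathcal B_r(x)\subset\Omega$ and $\|h\|\le r$, and put $u=\nabla f(x+h)-\nabla f(x)$. Then (2) gives $\|u-B(x)h\|\le\eta\|u\|$. Completing the square turns this into

$$\|(1-\eta^2)u-B(x)h\|\le\eta\|B(x)h\|. \tag{6}$$

### 2.2 Lanczos bidiagonalization

After $\ell$ steps on $J_0$, the Golub–Kahan process [10] provides matrices $P_\ell$ and $Q_\ell$ with orthonormal columns, and a bidiagonal $T_\ell$, such that

$$J_0Q_\ell=P_\ell T_\ell,\qquad P_\ell^TJ_0=T_\ell Q_\ell^T+\beta_\ell e_\ell q_{\ell+1}^T .$$

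The SVD of $P_\ell^TJ_0$ is thus obtained from that of a small bidiagonal matrix. Given a tolerance $\zeta\ge0$, we stop with $P=P_\ell$ satisfying

$$\|(I-PP^T)J_0\|\le\zeta. \tag{7}$$

If the process is continued with a new orthogonal vector at each breakdown, this happens for some $\ell\le n$. Only (7) and $P^TP=I$ are used below, so $P$ may also come from another low-rank factorization.

## 3 Regularizing single-factorization approach

For $t>0$, let $V(t)$ be the span of the right singular vectors of $P^TJ_0$ whose singular values exceed $t$. These spaces grow as $t$ decreases. We measure their approximation power by

$$a(t)=\operatorname{dist}(x^\dagger-x_0,V(t)).$$

The procedure lowers the threshold geometrically, as is done with the Tikhonov parameter in the iteratively regularized Gauss–Newton method [3].

> **Algorithm 1.** Given $x_0^\delta=x_0$, $\alpha\in(0,1]$, $\gamma\in(0,1)$, a positive $t_0\ge\|J_0\|$ and an integer $N$, set $t_k=\gamma^kt_0$.
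>
> 1. Compute $P$ satisfying (7) with $\zeta\le t_N$, and the SVD of $P^TJ_0$.
> 2. For $k=0,\dots,N-1$:
>    - 2.1 Find $p_k\in V(t_{k+1})$ minimizing $\|F(x_k^\delta)-y^\delta+J(x_k^\delta)p\|$.
>    - 2.2 Set $x_{k+1}^\delta=x_k^\delta+\alpha p_k$.

Step 2.1 takes one evaluation of $F$ and $\dim V(t_{k+1})$ products with $J(x_k^\delta)$. This dimension is at most the number of singular values of $J_0$ above $t_{k+1}$. No product with a transposed Jacobian is needed after Step 1.

We record the properties of $V(t)$ at the point $x_0$.

**Lemma 3.1.** Let $t>0$ and $t\ge\zeta$.

(a) Every $v\in V(t)$ can be written as $v=J_0^Tw$ with $\|w\|\le\|v\|/t$.

(b) If $h\perp V(t)$, then $\|J_0h\|\le\sqrt2\,t\|h\|$.

(c) If $x^\dagger-x_0=B_0^\mu w$ with $\|w\|\le E$ and $0<\mu\le1$, then $a(t)\le(2t^2)^\mu E$. This holds for every $\mu>0$ if the range of $P$ is invariant under $J_0J_0^T$.

*Proof.* Part (a) follows from the SVD of $P^TJ_0$. Next, write

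$$B_0=J_0^TPP^TJ_0+J_0^T(I-PP^T)J_0.$$

For a unit vector $h\perp V(t)$ this gives $\|B_0h\|\le t^2+\zeta^2\le2t^2$, and (b) follows.

For $\mu\le1$, Jensen's inequality yields $\|B_0^\mu h\|\le\|B_0h\|^\mu$. Hence $\langle x^\dagger-x_0,h\rangle\le(2t^2)^\mu E$, which is (c). In the invariant case the two summands of $B_0$ have orthogonal ranges. Then $V(t)$ is the spectral subspace of $B_0$ for $(t^2,\infty)$, and $\|B_0^\mu h\|\le t^{2\mu}$ for all $\mu>0$. ∎

It remains to carry (a) and (b) from $x_0$ to the other points, with constants that do not deteriorate as $t\to0$.

## 4 Theoretical analysis: range invariance

The proof of (4) has three stages. We first compare $J(x)$ and $J(\tilde x)$ one vector at a time. We then make the comparison linear, and finally turn two matrix inequalities into an equality. The existence of $x^\dagger$ is not used in this section.

**Lemma 4.1.** Let Assumption 2.1 hold, let $r$ be as in (5), and let $\mathcal B_r(x)\subset\Omega$. For $\|h\|\le r$,

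$$\frac{\|J(x)h\|^2}{2(1+\eta)}\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\frac{\|J(x)h\|^2}{2(1-\eta)}. \tag{8}$$

*Proof.* Call the middle term $D(h)$, and let $B=B(x)$. The vector $u$ in (6) is $\nabla D(h)$, so

$$\frac{\|Bh\|^2}{1+\eta}\le\langle\nabla D(h),Bh\rangle\le\frac{\|Bh\|^2}{1-\eta}.$$

By (6), $\nabla D$ vanishes on $\ker B\cap\mathcal B_r(0)$, and therefore so does $D$. The curve $h(t)=e^{-tB}h$ stays in $\mathcal B_r(0)$ and converges to a point of $\ker B$. Hence

$$D(h)=\int_0^\infty\langle\nabla D(h(t)),Bh(t)\rangle\,dt.$$

Since $\int_0^\infty\|Bh(t)\|^2dt=\frac12\langle Bh,h\rangle$, we obtain (8). ∎

The next lemma contains the main idea: the level sets of a second difference of $f$ move with bounded speed when the base point moves. Following level sets by a differential equation is the path method of Moser [11].

**Lemma 4.2.** Let Assumption 2.1 hold and let $r$ be as in (5). Suppose that

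$$\mathcal B_r(x)\cup\mathcal B_r(\tilde x)\subset\Omega,\qquad 2\kappa d<r,\quad\text{where } d=\|\tilde x-x\|. \tag{9}$$

Put $\theta=\kappa d/(r-\kappa d)<1$. For every $h\in\mathbb R^n$ there is $h'\in\mathbb R^n$ with

$$\|h'-h\|\le\theta\|h\|,\qquad\|J(\tilde x)h'\|\le K\|J(x)h\|.$$

*Proof.* For $z$ with $\mathcal B_r(z)\subset\Omega$ and for $\|h\|\le r$, define

$$\Psi(z,h)=f(z+h)+f(z-h)-2f(z).$$

By convexity of $\Omega$, all points of the segment $[x,\tilde x]$ are admissible. From (8),

$$\frac{\|J(z)h\|^2}{1+\eta}\le\Psi(z,h)\le\frac{\|J(z)h\|^2}{1-\eta}. \tag{10}$$

We claim that

$$\|\nabla_z\Psi\|\le\kappa\|\nabla_h\Psi\|. \tag{11}$$

Let $u_+=\nabla f(z+h)-\nabla f(z)$ and $u_-=\nabla f(z)-\nabla f(z-h)$. Then $\nabla_z\Psi=u_+-u_-$ and $\nabla_h\Psi=u_++u_-$. Applying (6) to $h$ and to $-h$ gives

$$(1-\eta^2)u_\pm=B(z)h+\|B(z)h\|\,w_\pm,\qquad\|w_\pm\|\le\eta.$$

Put $s=\|w_++w_-\|/2\le\eta$. The parallelogram law and the triangle inequality yield

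$$(1-\eta^2)\|u_+-u_-\|\le2\sqrt{\eta^2-s^2}\,\|B(z)h\|,\qquad(1-\eta^2)\|u_++u_-\|\ge2(1-s)\|B(z)h\|.$$

Now (11) follows from the identity

$$\eta^2(1-s)^2-(1-\eta^2)(\eta^2-s^2)=(s-\eta^2)^2.$$

The statement of the lemma is homogeneous in $h$, so we may assume $\|h\|=r-\kappa d$. Let $z(t)=x+t(\tilde x-x)$. For $\nu>0$ consider

$$\dot h(t)=-\kappa d\,\frac{\nabla_h\Psi(z(t),h(t))}{\|\nabla_h\Psi(z(t),h(t))\|+\nu},\qquad h(0)=h.$$

The right-hand side is continuous and bounded by $\kappa d$ on $[0,1]\times\mathcal B_{\kappa d}(h)$. By Peano's theorem there is a solution on $[0,1]$ with values in this ball. Writing $g=\|\nabla_h\Psi\|$ and using (11), we find

$$\frac{d}{dt}\Psi(z(t),h(t))\le\kappa d\Big(g-\frac{g^2}{g+\nu}\Big)\le\kappa d\,\nu.$$

Let $h'$ be a limit point of $h(1)$ as $\nu\to0$. Then $\|h'-h\|\le\kappa d=\theta\|h\|$ and $\Psi(\tilde x,h')\le\Psi(x,h)$. We conclude by (10). ∎

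The map $h\mapsto h'$ is nonlinear, but it can be replaced by a linear map at no cost in the constants. The argument is in the spirit of the optimality of linear recovery methods under two quadratic constraints [12].

**Lemma 4.3.** Let $B,\tilde B\succeq0$ and $\theta\ge0$. Suppose that for every $h$ there is $h'$ with $\|h'-h\|\le\theta\|h\|$ and $\langle\tilde Bh',h'\rangle\le\langle Bh,h\rangle$. Then there is a matrix $S$ with $\|S-I\|\le\theta$ and $S^T\tilde BS\preceq B$.

*Proof.* Let $\mathcal W$ be the compact convex set of pairs $W=(W_1,W_2)$ with $W_j\succeq0$ and $\operatorname{tr}W_1+\operatorname{tr}W_2=1$. Define

$$L(S,W)=\operatorname{tr}\big(W_1[(S-I)^T(S-I)-\theta^2I]\big)+\operatorname{tr}\big(W_2[S^T\tilde BS-B]\big).$$

Two positive semidefinite matrices can be diagonalized by the same congruence. Indeed, they commute once their sum has been reduced to $\operatorname{diag}(I,0)$. So for fixed $W$ there is a basis $h_1,\dots,h_n$ with $W_j=\sum_iw_{ji}h_ih_i^T$ and $w_{ji}\ge0$. The matrix defined by $Sh_i=h_i'$ then satisfies $L(S,W)\le0$.

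The function $L$ is continuous, convex in $S$ and linear in $W$. The minimax theorem [13] gives

$$\inf_S\max_{W\in\mathcal W}L=\max_{W\in\mathcal W}\inf_SL\le0.$$

Now $\max_WL(S,W)$ is the largest of the eigenvalues of the two matrices in square brackets. It tends to infinity with $\|S\|$, so the infimum is attained. At a minimizer both matrices are negative semidefinite. ∎

The third stage is an intermediate value theorem for congruences.

**Lemma 4.4.** Let $B,\tilde B$ be symmetric and $\beta\in\mathbb R$. Suppose that $\|R_j-\beta I\|\le\omega_0$ for $j=1,2$, and that

$$R_1^TBR_1\preceq\tilde B\preceq R_2^TBR_2.$$

Then there is $R$ with $\|R-\beta I\|\le\omega_0$ and $R^TBR=\tilde B$.

*Proof.* By compactness it suffices to obtain the bound $\omega$ for each $\omega>\omega_0$. Put $X_j=R_j-\beta I$ and $G=\omega^2I-X_2^TX_1$. Then $\langle Gh,h\rangle>0$ for $h\ne0$.

Let $\mathcal Z=\{Z=Z^T:0\preceq Z\preceq I\}$. For $Z\in\mathcal Z$ set

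$$H=G^{-1}(I-Z)+Z,\qquad Y=R_1G^{-1}(I-Z)+R_2Z.$$

Given a vector $u$, write $h_1=G^{-1}(I-Z)u$ and $h_2=Zu$. Then $Hu=h_1+h_2$, $Yu=R_1h_1+R_2h_2$, and

$$\langle Gh_1,h_2\rangle=\langle(I-Z)u,Zu\rangle\ge0. \tag{12}$$

If $Hu=0$, then $h_2=-h_1$, and (12) forces $h_1=h_2=0$. Thus $u=Gh_1+h_2=0$, so $H$ is invertible. Expanding the squares, we also have

$$\omega^2\|h_1+h_2\|^2-\|X_1h_1+X_2h_2\|^2\ge2\langle Gh_1,h_2\rangle\ge0.$$

Hence $R=YH^{-1}$ satisfies $\|R-\beta I\|\le\omega$ for every $Z\in\mathcal Z$.

It remains to find a zero of the continuous symmetric matrix function

$$\mathcal E(Z)=Y^TBY-H^T\tilde BH.$$

Let $\pi(\lambda)=\min\{1,\max\{0,\lambda\}\}$ act on symmetric matrices through their eigenvalues. By Brouwer's theorem there is $Z\in\mathcal Z$ with $Z=\pi(Z-\mathcal E(Z))$. Let $u$ be a unit eigenvector of $Z-\mathcal E(Z)$, with eigenvalue $\lambda$. Then $Zu=\pi(\lambda)u$ and $\mathcal E(Z)u=(\pi(\lambda)-\lambda)u$.

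If $\lambda<0$, then $h_2=0$, and

$$0<-\lambda=\langle\mathcal E(Z)u,u\rangle=\langle(R_1^TBR_1-\tilde B)h_1,h_1\rangle\le0.$$

If $\lambda>1$, then $h_1=0$, and

$$0>1-\lambda=\langle\mathcal E(Z)u,u\rangle=\langle(R_2^TBR_2-\tilde B)h_2,h_2\rangle\ge0.$$

Both cases are impossible. Therefore all the eigenvalues lie in $[0,1]$, and $\mathcal E(Z)=0$. ∎

For $b\ge1$ let $b_\pm=(b\pm b^{-1})/2$, and define

$$\mathcal M_b=\{R:\|R-b_+I\|\le b_-\}=\{R:\|Rh\|^2+\|h\|^2\le2b_+\langle Rh,h\rangle\ \text{for all }h\}.$$

The second description shows that $\mathcal M_b$ grows with $b$, consists of invertible matrices, and is closed under inversion. Applying the first description to $R$ and to $R^{-1}$, we get

$$\|R^{\pm1}\|\le b,\qquad\|R-I\|\le b-1,\qquad b\,\langle Rh,h\rangle\ge\max\{\|h\|^2,\|Rh\|^2\}. \tag{13}$$

We can now prove the main result.

**Theorem 4.1.** Let Assumption 2.1 hold, let $r$ be as in (5), and let $x,\tilde x$ satisfy (9). Then $J(\tilde x)=UJ(x)R$ with $U\in\mathbb R^{m\times m}$ orthogonal and $R\in\mathcal M_b$, where

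$$b=\sqrt{\frac{1+\eta}{1-\eta}}\;\frac{r-\kappa d}{r-2\kappa d}. \tag{14}$$

*Proof.* Note that $b=K/(1-\theta)$. Apply Lemmas 4.2 and 4.3, and then apply them again with $x$ and $\tilde x$ exchanged. We obtain $S$ and $\tilde S$, both within distance $\theta$ of $I$, with

$$S^TB(\tilde x)S\preceq K^2B(x),\qquad\tilde S^TB(x)\tilde S\preceq K^2B(\tilde x).$$

Since $b_+\ge1\ge1/K$,

$$\|S/K-b_+I\|\le\theta/K+b_+-1/K=b_+-b^{-1}=b_-.$$

The same holds for $\tilde S$. Hence $R_1=\tilde S/K$ and $R_2=(S/K)^{-1}$ belong to $\mathcal M_b$, and

$$R_1^TB(x)R_1\preceq B(\tilde x)\preceq R_2^TB(x)R_2.$$

Lemma 4.4 gives $R\in\mathcal M_b$ with $R^TB(x)R=B(\tilde x)$. The matrices $J(x)R$ and $J(\tilde x)$ then have the same Gram matrix, so they differ by an orthogonal left factor. ∎

**Corollary 4.1.** Under the hypotheses of Theorem 4.1,

$$b^{-1}\varsigma_j(x)\le\varsigma_j(\tilde x)\le b\,\varsigma_j(x),\qquad j=1,\dots,n.$$

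Under Assumption 2.1 the rank of $J$ is constant on $\Omega$.

*Proof.* The inequalities follow from (13) and the min-max characterization of singular values. They show that the rank is locally constant, and $\Omega$ is connected. ∎

**Remark 4.1.** Constancy of the rank and a uniform lower bound on the nonzero singular values are additional hypotheses in [1, Theorem 5.1 and Remark 6.3]. By Corollary 4.1, both are automatic on compact subsets of the region where (2) holds.

For the converse of Theorem 4.1 we need one more lemma.

**Lemma 4.5.** Let $\phi\in C^3(\Omega)$ and $H=\nabla^2\phi$. Suppose that, for each $x$, we have $H(\tilde x)=R^TH(x)R$ with $\|R-I\|\le(c+o(1))\|\tilde x-x\|$ as $\tilde x\to x$. Then, for $x,x+h\in\Omega$,

$$\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|\le\psi(2c\|h\|)\,\|H(x)h\|,$$

where $\psi(s)=\int_0^1(e^{st}-1)\,dt=s/2+O(s^2)$.

*Proof.* With $\tilde x=x+tv$,

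$$\langle(H(\tilde x)-H(x))h,h\rangle=2\langle H(x)h,(R-I)h\rangle+O(t^2).$$

Hence $|\nabla^3\phi(x)[v,h,h]|\le2c\|v\|\|h\|\|H(x)h\|$ at every point. By the symmetry of the third derivative, $u(t)=H(x+th)h$ satisfies $\|\dot u\|\le2c\|h\|\|u\|$. Gronwall's inequality gives $\|u(t)-u(0)\|\le(e^{2c\|h\|t}-1)\|u(0)\|$. Integration over $[0,1]$ completes the proof. ∎

**Theorem 4.2.** Let $F$ be of class $C^2$ and $c\ge0$. The following are equivalent.

(i) For every $c'>c$, each point of $\Omega$ has a neighbourhood in which (2) holds with constants $c'$ and $\sigma=0$.

(ii) We have $\nabla^2f=B$ on $\Omega$, and (4) holds for all $x,\tilde x\in\Omega$ with $\|R-I\|\le e^{c\|\tilde x-x\|}-1$.

*Proof.* Assume (i). Letting $\tilde x\to x$ in (2) gives $\nabla^2f=B$. Fix $c'>c$ and two points $x,\tilde x$ at distance $d$. Divide the segment between them into $M$ equal parts, and take $r=M^{-2}$.

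For large $M$, the $r$-neighbourhood of each part lies in an open ball where (2) holds with constants $c'$ and $0$. Theorem 4.1 applies to each part, with $b=1+c'd/M+O(M^{-2})$. Composing the $M$ factorizations gives (4) with $\|R-I\|\le b^M-1$, and this bound tends to $e^{c'd}-1$. Let $M\to\infty$ and then $c'\to c$, passing to convergent subsequences of $U$ and $R$. This proves (ii).

Assume (ii). Since $B\in C^1$, we have $f\in C^3$, and Lemma 4.5 applies with $\phi=f$. Let $h=\tilde x-x$ be small and $\psi=\psi(2c\|h\|)$. Then $(1-\psi)\|B(x)h\|\le\|\nabla f(\tilde x)-\nabla f(x)\|$. So the left-hand side of (2) is at most

$$\frac{\psi}{1-\psi}\|\nabla f(\tilde x)-\nabla f(x)\|=\big(c\|h\|+O(\|h\|^2)\big)\|\nabla f(\tilde x)-\nabla f(x)\|.$$

This proves (i). ∎

## 5 Theoretical analysis: regularizing properties and complexity

In this section we fix the following local setting.

**Assumption 5.1.** Assumption 2.1 holds, $r$ is as in (5), and $\rho>0$ satisfies

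$$2\rho\le r,\qquad2\kappa\rho<r,\qquad\mathcal B_{\rho+r}(x_0)\subset\Omega,\qquad(1+b)\|x^\dagger-x_0\|\le\rho,$$

where $b$ is given by (14) with $d=\rho$.

For any $\sigma<1$, such $r$ and $\rho$ exist whenever $x_0$ is close enough to $x^\dagger$. The required distance depends only on $c$, $\sigma$ and the distance from $x^\dagger$ to $\partial\Omega$.

The next lemma shows that $V(t)$ acts as a dominant singular subspace for all the Jacobians in $\mathcal B_\rho(x_0)$ at once.

**Lemma 5.1.** Let Assumption 5.1 hold, let $x\in\mathcal B_\rho(x_0)$, and let $t>0$, $t\ge\zeta$.

(a) For $v\in V(t)$ we have $\|J(x)v\|\ge t\|v\|/b$.

(b) For every $h$ there is $v\in V(t)$ such that

$$\|h-v\|\le b\operatorname{dist}(h,V(t)),\qquad\|J(x)(h-v)\|\le\sqrt2\,bt\operatorname{dist}(h,V(t)).$$

*Proof.* By Theorem 4.1, $J(x)=UJ_0R$ with $R\in\mathcal M_b$. Write $v=J_0^Tw$ as in Lemma 3.1(a). By (13),

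$$\|v\|^2/b\le\langle Rv,v\rangle=\langle J_0Rv,w\rangle\le\|J(x)v\|\,\|v\|/t,$$

which proves (a).

For (b) we argue as in Céa's lemma. The form $\langle R\cdot,\cdot\rangle$ is coercive, so there is $v\in V(t)$ such that $e=h-v$ satisfies $Re\perp V(t)$. By (13),

$$\max\{\|e\|^2,\|Re\|^2\}\le b\langle Re,e\rangle\le b\|Re\|\operatorname{dist}(h,V(t)).$$

Thus both $\|Re\|$ and $\|e\|$ are at most $b\operatorname{dist}(h,V(t))$. Finally, $\|J(x)e\|=\|J_0Re\|\le\sqrt2\,t\|Re\|$ by Lemma 3.1(b). ∎

Apply (b) with $x=x^\dagger$ and $h=x^\dagger-x_0$, and put $\hat x(t)=x_0+v$. Using (8) and $\nabla f(x^\dagger)=0$, we obtain

$$\begin{gathered}\|\hat x(t)-x^\dagger\|\le b\,a(t),\qquad\|J(x^\dagger)(\hat x(t)-x^\dagger)\|\le\sqrt2\,bt\,a(t),\\ f(\hat x(t))-f(x^\dagger)\le\frac{b^2t^2a(t)^2}{1-\eta}.\end{gathered} \tag{15}$$

Since $a(t)\le\|x^\dagger-x_0\|$, the point $\hat x(t)$ lies in $\mathcal B_\rho(x_0)$.

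Our first estimate concerns the problem restricted to $x_0+V(t)$. It does not depend on the solver.

**Theorem 5.1.** Let Assumption 5.1 hold, and let $t>0$, $t\ge\zeta$. Suppose that $x\in(x_0+V(t))\cap\mathcal B_\rho(x_0)$, and that the orthogonal projection of $\nabla f_\delta(x)$ onto $V(t)$ has norm at most $t\delta$. Then

$$\|x-x^\dagger\|\le3b^3a(t)+8b^2\,\delta/t.$$

*Proof.* Put $v=x-\hat x(t)\in V(t)$ and $\xi=\|J(x)v\|$. By Lemma 5.1(a), $\|v\|\le b\xi/t$. Therefore

$$\langle\nabla f(x),v\rangle=\langle\nabla f_\delta(x),v\rangle+\langle y^\delta-y,J(x)v\rangle\le(1+b)\delta\xi.$$

As $\|v\|\le2\rho\le r$, we may use (8) with $h=-v$. Together with $f(x)\ge f(x^\dagger)$ and (15), it gives

$$\frac{\xi^2}{2(1+\eta)}\le\frac{b^2t^2a(t)^2}{1-\eta}+(1+b)\delta\xi.$$

Hence $\xi\le\sqrt2Kbt\,a(t)+4(1+b)\delta$. The result follows from $\|x-x^\dagger\|\le b\xi/t+b\,a(t)$ and $1\le K\le b$. ∎

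We turn to Algorithm 1. The decrease of $f$ is estimated as for damped Newton methods with a stable Hessian [14]. Lemma 5.1 converts this decrease into an error bound and keeps the iterates in the ball.

**Theorem 5.2.** Let Assumption 5.1 hold, and suppose that $\alpha\le1-\eta$ and $\chi:=(1-\alpha/2)/\gamma^2<1$. Put

$$C=\frac{5b^2}{\sqrt\alpha},\qquad A_k=\Big(\sum_{j=0}^k\chi^{k-j}a(t_j)^2\Big)^{1/2}.$$

If

$$C\Big(\frac{\|x^\dagger-x_0\|}{\sqrt{1-\chi}}+\frac\delta{t_N}\Big)\le\frac\rho2, \tag{16}$$

then Algorithm 1 is well defined, and

$$\|x_k^\delta-x^\dagger\|\le C\,(A_k+\delta/t_k),\qquad k=0,\dots,N. \tag{17}$$

*Proof.* We omit the superscript $\delta$ on the iterates and put $\Phi_k=f(x_k)-f(x^\dagger)$. Let $\epsilon_k$ be the right-hand side of (17). By (16), $\epsilon_k\le\rho/2$. We prove by induction that

$$x_k\in x_0+V(t_k),\qquad\|x_k-x^\dagger\|\le\rho,\qquad\Phi_k\le\frac{b^2}\alpha t_k^2A_k^2+\delta^2. \tag{18}$$

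Since $V(t_0)=\{0\}$, we have $\hat x(t_0)=x_0$, and (18) for $k=0$ follows from (15).

*Error bound.* Assume (18) for some $k\le N$. By (8) at $x^\dagger$, we have $\|J(x^\dagger)(x_k-x^\dagger)\|\le2\sqrt{\Phi_k}$. Apply Lemma 5.1(a) at $x^\dagger$ to $x_k-\hat x(t_k)$, and use (15) and $a(t_k)\le A_k$:

$$\|x_k-x^\dagger\|\le b\,a(t_k)+\frac b{t_k}\Big(2\sqrt{\Phi_k}+\sqrt2\,bt_ka(t_k)\Big)\le\epsilon_k.$$

This is (17). In particular $x_k\in\mathcal B_\rho(x_0)$.

*Length of the step.* Let $k<N$, and write $J=J(x_k)$ and $V=V(t_{k+1})$. By Lemma 5.1(a), $J$ is injective on $V$, so $p_k$ is unique. Let $u$ and $w$ be the orthogonal projections of $F(x_k)-y$ and $y^\delta-y$ onto $JV$. Then

$$Jp_k=w-u,\qquad\|w\|\le\delta,\qquad\langle\nabla f(x_k),v\rangle=\langle u,Jv\rangle\quad(v\in V).$$

Since $\gamma^2>1-\alpha/2\ge1/2$, (18) gives

$$\frac b{t_{k+1}}\big(\sqrt{2\Phi_k}+\delta\big)\le\frac{2b^2}{\sqrt\alpha}A_k+(2+\sqrt2)\,b\,\frac\delta{t_k}\le\frac\rho2. \tag{19}$$

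Let $p\in V$ solve $Jp=-u$. For $s\in(0,\alpha]$ with $s\|p\|\le r$, inequality (8) yields

$$0\le f(x_k+sp)-f(x^\dagger)\le\Phi_k-\tfrac s2\|u\|^2.$$

Thus $s\|u\|\le\sqrt{2\Phi_k}$, and Lemma 5.1(a) with (19) gives $s\|p\|\le\rho/2<r$. So $s\|p\|$ never reaches $r$ for $s\le\alpha$, and we may take $s=\alpha$. It follows that

$$\|\alpha p_k\|\le\frac b{t_{k+1}}(\alpha\|u\|+\delta)\le\frac\rho2.$$

This proves the first two assertions of (18) for $k+1$.

*Decrease of $f$.* By (8) and $\alpha\le1-\eta$,

$$\Phi_{k+1}-\Phi_k\le\alpha\langle u,w-u\rangle+\tfrac\alpha2\|w-u\|^2\le\tfrac\alpha2(\delta^2-\|u\|^2).$$

The vector $v=\hat x(t_{k+1})-x_k$ lies in $V$ and has norm at most $2\rho\le r$. Hence (8) also gives

$$f(\hat x(t_{k+1}))-f(x_k)\ge\langle u,Jv\rangle+\tfrac14\|Jv\|^2\ge-\|u\|^2.$$

Combining the last two inequalities with (15), we get

$$\Phi_{k+1}\le(1-\tfrac\alpha2)\Phi_k+\tfrac\alpha2\delta^2+\tfrac12b^2t_{k+1}^2a(t_{k+1})^2.$$

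Since $t_{k+1}^2A_{k+1}^2=(1-\frac\alpha2)t_k^2A_k^2+t_{k+1}^2a(t_{k+1})^2$, the third assertion of (18) holds for $k+1$. ∎

**Corollary 5.1.** Let the source condition of Lemma 3.1(c) hold, and let $1-\alpha/2<\gamma^{2+4\mu}$. Suppose that $t_*=(\delta/E)^{1/(2\mu+1)}$ lies in $(0,t_0]$, and let $N$ be the last index with $t_N\ge t_*$. Under the hypotheses of Theorem 5.2,

$$\|x_N^\delta-x^\dagger\|\le C'E^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}},\qquad N\le\frac{\log(t_0/t_*)}{\log(1/\gamma)},$$

where $C'$ depends only on $b,\alpha,\gamma,\mu$.

*Proof.* By Lemma 3.1(c),

$$A_N^2\le4^\mu E^2t_N^{4\mu}\sum_{i\ge0}(\chi\gamma^{-4\mu})^i,$$

and the series converges. Insert this and $t_*\le t_N<t_*/\gamma$ into (17). The bound on $N$ restates $\gamma^Nt_0\ge t_*$. ∎

Here $\delta/t_N\to0$ as $\delta\to0$, so (16) holds when $x_0$ is near $x^\dagger$ and $\delta$ is small. The constant $C'$ involves neither $n$, nor the smallest singular value, nor the residual. The order cannot be improved uniformly over the class, because it is already the worst-case lower bound for linear problems [15, §3.2]. These satisfy (2) with $c=\sigma=0$.

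**Remark 5.1.** The stopping index can also be chosen by the Lepskij principle, as in [16]. Let $k^*$ be the least $k$ such that $\|x_k^\delta-x_j^\delta\|\le4C\delta/t_j$ for all $k\le j\le N$. Suppose that $A_j\le\delta/t_j$ for $\bar k\le j\le N$. Then (17) gives $k^*\le\bar k$ and $\|x_{k^*}^\delta-x^\dagger\|\le6C\delta/t_{\bar k}$. The rule uses neither $\mu$, nor $E$, nor the size of the residual.

## 6 Examples

**Example 6.1: the constants are attained.** Let $n=1$ and $y=0$. Define $\phi$ by $\phi''(x)=e^{2cx}$, $\phi'(0)=0$ and $\phi(0)=1/2$. Put $\varrho=\sqrt{2\phi}$ and $F=\varrho\,(\cos\vartheta,\sin\vartheta)$, where

$$\varrho'^2+\varrho^2\vartheta'^2=\phi''\,(1+\sigma\cos\omega x).$$

Since $\varrho'(0)=0$, this defines a smooth $\vartheta$ on an interval around $x^\dagger=0$ that does not depend on $\omega$. We have $f=\phi$ and $B=\phi''(1+\sigma\cos\omega x)$.

For $c=0$, condition (2) holds, and

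$$\frac{\varsigma_1(0)}{\varsigma_1(\pi/\omega)}=\sqrt{\frac{1+\sigma}{1-\sigma}}.$$

Since $\omega$ is arbitrarily large, the limit of (14) as $d\to0$ is exact. For $\sigma=0$ we have $\varsigma_1(x)=e^{cx}$, and the bound in Theorem 4.2(ii) is attained for $\tilde x>x$. The direction of $J(x)$ varies with $x$, so the factor $U$ cannot be dropped.

**Example 6.2: the factor $R$ cannot be moved to the left.** Let $0<\nu\le1$, and set

$$s=\frac{x_1}{1+x_2},\qquad\phi(x)=\tfrac12(x_1s+\nu^2x_2^2).$$

The Hessian of $\phi$ is

$$H=L^T\operatorname{diag}(1,\nu^2)L,\qquad L(x)=\begin{pmatrix}(1+x_2)^{-1/2}&-s(1+x_2)^{-1/2}\\0&1\end{pmatrix}.$$

Apply Lemma 4.5 with $R=L(x)^{-1}L(\tilde x)$. We obtain a disc $\Omega$ around $0$ and a constant $c_1$, both independent of $\nu$, with $c_1\operatorname{diam}\Omega\le1/2$ and

$$\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|\le c_1\|h\|\|H(x)h\|.$$

Now take $y=0$ and

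$$F=\Big(\tfrac{\sqrt{1+x_2}}M\cos Ms,\ \tfrac{\sqrt{1+x_2}}M\sin Ms,\ \nu x_2,\ \sqrt{M^2+x_1s-\tfrac{1+x_2}{M^2}}\Big).$$

Then $f=\phi+M^2/2$ and $B=H+O(M^{-2})$ uniformly on $\Omega$. Given $\sigma\in(0,1)$, choose $M$ so large that $\|(B-H)h\|\le\frac\sigma2\|Hh\|$ for all $h$, and $\|B-H\|\le\nu^2$. Then (2) holds with constants $2c_1$ and $\sigma$. However,

$$\|J(0)e_2\|\le\sqrt2\,\nu,\qquad\|J(x_1,0)e_2\|\ge|x_1|.$$

So (2) gives no bound $\|J(\tilde x)h\|\le C\|J(x)h\|$ with $C$ independent of the conditioning. The displacement of $h$ in Lemma 4.2 is therefore necessary.

**Example 6.3: the classical cone condition is not enough.** For $0<\nu<\tau<1$, let

$$F(x)=(x_1,\ \nu x_2+x_1x_3,\ \nu x_3/2).$$

The linearization error is $(0,h_1h_3,0)$, so (3) holds on $\mathbb R^3$ with $c=1$. Yet $\varsigma_2(0)=\nu$, while $\varsigma_2(\tau,0,0)\ge\tau$.

Next, take the origin as initial guess, and let $x^\dagger=(\tau,0,\nu)$, $y=F(x^\dagger)$, $\delta=0$, $P=I$ and $t=3\nu/4$. Then $V(t)=\operatorname{span}\{e_1,e_2\}$ and $a(t)=\nu$. The minimizer of $f$ on $V(t)$ is $(\tau,\tau,0)$, and its error is at least $\tau$. Letting $\nu\to0$ for an arbitrarily small fixed $\tau$ shows that Corollary 4.1 and Theorem 5.1 both fail when (2) is replaced by (3).

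## 7 Conclusions

We have shown that the gradient cone condition of [1,2] implies range invariance of the Jacobian up to an isometry, with constants independent of the dimension and the conditioning. Under this condition the degree of ill-posedness is the same at all points, and one bidiagonalization suffices for order-optimal regularization in logarithmically many iterations.

The regularization results are local, and the damping parameter requires an upper bound for $\eta$. We have not bounded the number of Lanczos steps needed for (7) beyond $\ell\le n$, and we do not claim that (2) holds for the test problems in [1]. Corollary 4.1 gives a computable necessary test for (2) in applications: compare the singular values of the Jacobian at two nearby points.
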